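# Sharp Dimension–Efficiency Trade-offs for Discriminant Projections under Many-Class Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized discriminative alignment (RDALS) estimates $K$ target class proportions from the mean of $K-1$ linear discriminant (LDA) projections. We ask how much any projection chosen before seeing the target can improve on LDA. We take the source distribution as known and let the importance weights differ by a factor of at most $\kappa$. The *loss* of a projection is its large-sample risk divided by the risk obtainable from the full feature mean. In the worst case over targets and feature distributions of any dimension, the least loss with $m$ projections follows two staircases as $K\to\infty$.

- For a fixed integer $D\ge1$ and $K^D\le m=o(K^{D+1})$, it converges to $\coth^2\big(D\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$. LDA attains the first step, so it is asymptotically minimax among all projections of dimension $o(K^2)$.
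- For $m=\lfloor\rho^K\rfloor$ with a fixed non-integer $\rho>1$, it has order $1+\kappa^{1/\lfloor\rho\rfloor}/K^2$.

Bounded loss therefore requires exponentially many projections when $\kappa=K^\beta$ with $\beta>2$. This cost is specific to linear summaries: $\exp(O(\sqrt K\log^2(K\kappa)))$ fixed nonlinear summaries always come within any prescribed factor greater than one of the Cramér–Rao risk.

## 1. Introduction

### 1.1. Background

Under label shift, class proportions change between source and target while each class keeps its feature distribution. Moment matching recovers the new proportions from target averages of a few summary functions. Shi et al. (2026) use the $K-1$ LDA coordinates of a pretrained representation. Their Theorem 4.1 shows that LDA maximizes the smallest singular value of the moment system, among $(K-1)$-dimensional projections normalized by the *source* within-class scatter.

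The noise in the target average, however, is governed by the *target* within-class scatter. When classes have different covariances, this matrix changes with the unknown proportions. A different projection, or a few more coordinates, might then do much better than LDA.

### 1.2. Prior Work

**Moment matching.** Lipton et al. (2018) and Azizzadenesheli et al. (2019) use classifier outputs as summaries. Vaz et al. (2019) choose summaries to reduce variance. Chow (2022) and Tian et al. (2023) derive efficient summaries, which depend on the target proportions. Tasche (2024) discusses how many equations identification needs and compares variances numerically for two classes.

**Approximation of linear systems.** The Kantorovich bound for least squares with a misspecified covariance is classical (Magness & McGuire, 1962). So is the Chebyshev bound for Krylov spaces, which is sharp for a single matrix (Greenbaum, 1979). For parametrized coercive equations, Bachmayr & Cohen (2017) and Ohlberger & Rave (2016) construct approximation spaces from polynomial expansions. Cohen et al. (2023) add geometric partitions to handle high contrast. Our upper bound for projections combines these ideas.

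**The gap.** These constructions do not rule out much smaller subspaces built in another way. We know of no earlier matching lower bounds over all projections when the number of classes grows.

### 1.3. Our Approach and Contributions

We build class covariances for which the best summary encodes many target weights at once. No small subspace contains all these encodings. The contributions, all for a known source and large-sample risk, are as follows.

(i) **Lower bounds.** Two explicit families give lower bounds for every target-independent projection (Theorems 4.2 and 4.3). These are the main results.

(ii) **Matching projections.** An enlargement of LDA attains both staircases. This also gives the leading asymptotics of the logarithm of the required dimension at $\kappa=K^\beta$, unless $\beta$ is an even integer (Corollaries 4.4 and 4.5).

(iii) **Separation from nonlinear summaries.** Measured against the Cramér–Rao risk, arbitrary summaries have the same first two steps. Under polynomially severe shift they need superpolynomial but subexponential dimension (Theorem 4.6).

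## 2. Preliminaries

### 2.1. Basic setting

Let $K\ge2$. Class $j$ has feature law $P_j$ on $\mathbb R^d$, with mean $\mu_j$ and covariance $\Sigma_j\succeq0$. The source proportions $p_j$ are positive. Write $\Sigma_x=\sum_jx_j\Sigma_j$ for $x\in\mathbb R^K$, so that the source within-class scatter is $S_W=\Sigma_p$.

Let the columns of $C\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$, and set $M=[\mu_1,\dots,\mu_K]C$.

**Assumption 2.1.** The model $(p,P_1,\dots,P_K)$ is known, $S_W\succ0$, and $M$ has rank $K-1$. The target features $Z_1,\dots,Z_n$ are i.i.d. from $Q_q=\sum_jq_jP_j$.

For $\kappa>1$, let $\mathcal Q_\kappa$ be the set of probability vectors $q$ whose weights $w_j=q_j/p_j$ satisfy $\max_jw_j\le\kappa\min_jw_j$. Put
$$\theta_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad\text{so that}\qquad \cosh\theta_\kappa=\frac{\kappa+1}{\kappa-1},\quad \sinh\theta_\kappa=\frac{2\sqrt\kappa}{\kappa-1}.$$

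### 2.2. The risk of a moment system

For a space $H$ of summary functions, define
$$\mathcal R_H(q)=\sum_{j=1}^K\min\big\{\operatorname{Var}_{Q_q}(h):\ h\in\mathbb R+H,\ \ \mathbb E_{P_k}h=1\{k=j\}\ \text{for all }k\big\},\tag{1}$$
with $\min\emptyset=\infty$. We identify a subspace $H=\operatorname{col}(W)\subseteq\mathbb R^d$, where $W$ has full column rank, with the linear functions it defines. Its observed moments are $\hat b=n^{-1}\sum_iW^\top Z_i$.

**Proposition 2.2.** *Under Assumption 2.1, for $H\subseteq\mathbb R^d$ and $q\in\mathcal Q_\kappa$,*
$$\mathcal R_H(q)=1-\|q\|_2^2+V_H(q),\qquad V_H(q)=\sum_{r=1}^{K-1}\min_{h\in H:\,M^\top h=e_r}h^\top\Sigma_qh.\tag{2}$$
*If this is finite, there is an estimator based on $\hat b$ for which $\sqrt n(\hat q-q)$ has a centered normal limit with total variance $\mathcal R_H(q)$. If in addition the classes are Gaussian, no estimator based on $\hat b$ has smaller local asymptotic minimax squared error.*

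The LDA subspace is $\operatorname{col}(S_W^{-1}M)$. Consider RDALS with population source moments and penalty $\lambda<\sigma_{\min}(W^\top M)$. Whenever the exact solution of its square system lies in the simplex, RDALS returns that solution, since moving away adds more residual than it saves in penalty. This event has probability tending to one, so (2) also gives the limiting total variance of RDALS.

Our object of study is the minimax loss
$$\Lambda(K,\kappa,m)=\sup_{\text{models}}\ \inf_{\dim H\le m}\ \sup_{q\in\mathcal Q_\kappa}\frac{\mathcal R_H(q)}{\mathcal R_{\mathbb R^d}(q)}.$$
The first supremum ranges over all $d$ and all models satisfying Assumption 2.1. The subspace $H\subseteq\mathbb R^d$ may depend on the model and on $\kappa$, but not on $q$.

## 3. Enlarged Discriminant Alignment

Fix integers $D,L\ge1$ and put $\tau=\kappa^{1/L}$.

**Algorithm 1.**

1. For each $a\in\{0,\dots,L-1\}^K$ with $\min_ja_j=0$, form $B_a=\sum_j\tau^{a_j}p_j\Sigma_j$.
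2. Expand $(B_a^{-1}\Sigma_x)^{D-1}B_a^{-1}M$ as a polynomial in $x\in\mathbb R^K$. Let $H_{D,L}$ be the span of the columns of its coefficients, over all $a$.
3. Average the target features projected on $H_{D,L}$, and apply the estimator of Proposition 2.2.

The space $H_{1,1}$ is the LDA subspace. Counting monomials gives
$$\dim H_{D,L}\le\big(L^K-(L-1)^K\big)(K-1)\binom{K+D-2}{D-1}.\tag{3}$$
In particular, $\dim H_{D,1}\le K^D$.

## 4. Theoretical results

We first bound the loss of Algorithm 1, then give lower bounds for all projections, and finally turn to nonlinear summaries. All proofs are in Appendix A.

### 4.1. Loss of enlarged LDA

**Theorem 4.1.** *Under Assumption 2.1, every $q\in\mathcal Q_\kappa$ satisfies*
$$\frac{\mathcal R_{H_{D,L}}(q)}{\mathcal R_{\mathbb R^d}(q)}\le\coth^2(D\theta_\tau)\le1+\frac{\kappa^{1/L}}{4D^2}.$$

For LDA, the first bound is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$.

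### 4.2. Lower bounds for all projections

**Theorem 4.2.** *For all $K\ge2$, $\kappa>1$, $m\ge1$ and integers $1\le D\le\lfloor K/2\rfloor$,*
$$\Lambda(K,\kappa,m)\ge1+\frac1{\sinh^2(D\theta_\kappa)}\left(1-\frac{m}{(K-1)\binom{\lfloor K/2\rfloor}{D}}\right).$$

**Theorem 4.3.** *For all $K\ge2$, $\kappa>1$, $m\ge1$ and integers $L\ge1$,*
$$\Lambda(K,\kappa,m)\ge\frac{\kappa^{1/L}}{16K^2}\left(1-\frac{2m}{(L+1)^{K-1}}\right).$$

The examples have Gaussian classes, possibly with singular covariances, and a uniform source prior. After whitening, $S_W=I$ and the class means form a regular simplex. The bounds hold at every separation of the means for the ratio $V_H/V_{\mathbb R^d}$, and in the weak-separation limit for the full risk ratio.

For example, when $K=\kappa=100$, the 99 LDA coordinates never lose more than a factor of $25.51$. With five times as many coordinates, the best projection can still lose a factor of $23$.

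### 4.3. The two staircases

**Corollary 4.4.**

*(a) Fix an integer $D\ge1$. If $K\to\infty$ and $K^D\le m=o(K^{D+1})$, then uniformly in $\kappa>1$,*
$$\Lambda(K,\kappa,m)=(1+o(1))\coth^2(D\theta_\kappa).$$
*For $D=1$ this holds whenever $K-1\le m=o(K^2)$, and LDA attains it.*

*(b) Fix a non-integer $\rho>1$. For all sufficiently large $K$ and all $\kappa>1$,*
$$\Lambda(K,\kappa,\lfloor\rho^K\rfloor)\asymp1+\frac{\kappa^{1/\lfloor\rho\rfloor}}{K^2},$$
*with constants depending only on $\rho$.*

**Corollary 4.5.** *Fix $R>1$ and $\beta>0$, and let $m^*$ be the least $m$ with $\Lambda(K,K^\beta,m)\le R$. As $K\to\infty$,*
$$\log m^*\sim\frac{2-\beta}{4}\operatorname{artanh}(R^{-1/2})\,K^{\beta/2}\log K\qquad\text{if }\beta<2,$$
$$(m^*)^{1/K}\longrightarrow\lceil\beta/2\rceil\qquad\text{if }\beta>2\text{ is not an even integer}.$$

By contrast, the $(K-1)$-dimensional space $\operatorname{col}(\Sigma_q^{-1}M)$ has no loss at $q$. The whole cost comes from fixing the projection before seeing the target.

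### 4.4. Nonlinear summaries

Define $\Lambda^{\rm all}$ in the same way as $\Lambda$, with three changes:

- the $P_j$ are any linearly independent laws on any measurable space;
- $H$ is any subspace of $L^2(Q_p)$ of dimension at most $m$;
- the benchmark is $\mathcal R_{L^2}(q)$, the trace of the Cramér–Rao bound.

**Theorem 4.6.** *Fix $R>1$.*

*(a) There is a constant $C_R$ such that $\Lambda^{\rm all}(K,\kappa,m)\le R$ whenever $\log m\ge C_R\sqrt K\log^2(K\kappa)$.*

*(b) Fix $\kappa>1$ and $D\in\{1,2\}$. If $K\to\infty$ and $K^D\le m=o(K^{D+1})$, then $\Lambda^{\rm all}(K,\kappa,m)\to\coth^2(D\theta_\kappa)$.*

*(c) Fix $\beta>0$. As $K\to\infty$, the bound $\Lambda^{\rm all}(K,K^\beta,m)\le R$ requires $m\ge K^{(\beta-o(1))\log_2K}$.*

Take $\kappa=K^3$. In the worst case, $2^{(1+o(1))K}$ linear summaries are needed to compete with the feature mean. Only $\exp(O(\sqrt K\log^2K))$ nonlinear summaries are needed to compete with the Cramér–Rao bound.

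## 5. Conclusions

For a known source and many classes, the worst-case large-sample loss of LDA cannot be improved to leading order with $o(K^2)$ projections. Larger projections improve it in discrete steps, which Algorithm 1 attains.

We have not determined the shape of the transitions between steps. For nonlinear summaries, a gap remains between parts (a) and (c) of Theorem 4.6. Estimation of the source distribution is outside our analysis.

## References

- Azizzadenesheli, K., Liu, A., Yang, F., Anandkumar, A. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.
- Babai, L., Frankl, P., Simon, J. Complexity classes in communication complexity theory. *FOCS*, 1986.
- Bachmayr, M., Cohen, A. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Math. Comp.*, 2017.
- Chow, B. A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274, 2022.
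- Cohen, A., Dahmen, W., Dolbeault, M., Somacal, A. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971, 2023.
- Diakonikolas, I., Kane, D., Ren, L. Faster algorithms for agnostically learning disjunctions and their implications. 2025.
- Greenbaum, A. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.*, 1979.
- Hansen, L. P. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.
- Kitaev, A., Shen, A., Vyalyi, M. *Classical and Quantum Computation*. AMS, 2002.
- Lipton, Z., Wang, Y.-X., Smola, A. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.
- Magness, T., McGuire, J. Comparison of least squares and minimum variance estimates of regression parameters. *Ann. Math. Statist.*, 1962.
- Nemirovski, A., Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
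- Ohlberger, M., Rave, S. Reduced basis methods: success, limitations and future challenges. arXiv:1511.02021, 2016.
- Pinkus, A. *n-Widths in Approximation Theory*. Springer, 1985.
- Shi, H., Jiang, B., Fang, G., Yu, W., Zheng, M. Regularized discriminative alignment for deep representations under label shift. *ICML*, 2026.
- Tasche, D. Comments on Friedman's method for class distribution estimation. arXiv:2405.16666, 2024.
- Tian, Q., Zhang, X., Zhao, J. ELSA: Efficient label shift adaptation through the lens of semiparametric models. *ICML*, 2023.
- van der Vaart, A. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Vaz, A., Izbicki, R., Stern, R. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.

## A. Technical Proofs

Sections A.1 and A.2 establish the risk formula and the upper bound. Section A.3 reduces the lower bounds to the construction of quadratic forms, which Sections A.4 and A.5 supply. Section A.6 proves the corollaries, and Sections A.7 and A.8 treat nonlinear summaries.

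### A.1. Proof of Proposition 2.2

The function $c+h^\top z$ satisfies the $j$th constraint in (1) for some $c$ exactly when $M^\top h=C^\top e_j$. Its variance is then $q_j(1-q_j)+h^\top\Sigma_qh$.

If $M^\top H\ne\mathbb R^{K-1}$, both sides of (2) are infinite. Otherwise $v\mapsto\min\{h^\top\Sigma_qh:h\in H,\ M^\top h=v\}$ is a quadratic form. Since $\sum_jC^\top e_je_j^\top C=I$, summing it over $v=C^\top e_j$ gives its trace. This proves (2).

The minimizers are continuous in $q$. Evaluate them at a consistent interior pilot estimate computed from $\hat b$, and average the resulting affine functions over the target. This is two-step GMM (Hansen, 1982). Its $j$th error is $\hat h_j^\top(\bar Z-\mathbb E_{Q_q}Z)$, so Slutsky's lemma gives the stated limit.

Now let the classes be Gaussian and the true proportions be $q+Ct/\sqrt n$. Given the empirical label frequencies $\hat\pi$,
$$X_n:=\sqrt n\,(\hat b-W^\top\mathbb E_{Q_q}Z)\sim\mathcal N\big(W^\top MC^\top\sqrt n(\hat\pi-q),\ W^\top\Sigma_{\hat\pi}W\big).$$
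By the multinomial central limit theorem and Skorokhod representation, the conditional parameters may be taken to converge almost surely. The limiting conditional covariance is positive definite. Hence the law of $X_n$ converges in total variation to $\mathcal N(W^\top Mt,\operatorname{Cov}_{Q_q}(W^\top Z))$.

Bayes risks for compactly supported priors on $t$ and truncated squared loss therefore converge. In the limiting Gaussian shift model, their supremum is the total variance of the best linear unbiased estimator (van der Vaart, 1998, Ch. 8). By (1), this is $\mathcal R_H(q)$. ∎

### A.2. Proof of Theorem 4.1

Write $\Pi_U$ for orthogonal projection on $U$.

**Lemma A.1.** *Let $U,H$ be finite-dimensional subspaces of an inner product space. Suppose every $u\in U$ is within $\varepsilon\|u\|$ of $H$, where $\varepsilon<1$. Then each $x\in U$ equals $\Pi_Uh$ for some $h\in H$ with $\|h\|^2\le\|x\|^2/(1-\varepsilon^2)$.*

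*Proof.* The operator $A=\Pi_U\Pi_H|_U$ is self-adjoint, and $\langle u,Au\rangle=\|\Pi_Hu\|^2\ge(1-\varepsilon^2)\|u\|^2$. Take $h=\Pi_HA^{-1}x$. Then $\Pi_Uh=x$ and $\|h\|^2=\langle x,A^{-1}x\rangle$. ∎

Fix $q$ and put $c=\min_jw_j$. Choose $a$ as in Algorithm 1 with $c\tau^{a_j}\le w_j\le c\tau^{a_j+1}$ for all $j$. Use the inner product $h^\top\Sigma_qh'$. The operator $G=B_a^{-1}\Sigma_q$ is self-adjoint with spectrum in $[c,c\tau]$.

For every real $t$, the operator $G+tI$ has the form $B_a^{-1}\Sigma_x$. Expanding $(G+tI)^{D-1}$ in $t$ shows that $H_{D,L}$ contains the columns of $G^kB_a^{-1}M$ for $0\le k<D$.

With $\mathsf T_D$ the Chebyshev polynomial, set
$$r(z)=\mathsf T_D\Big(\frac{\tau+1-2z/c}{\tau-1}\Big)\Big/\cosh(D\theta_\tau).$$
Then $r(0)=1$, and $|r|\le\varepsilon:=1/\cosh(D\theta_\tau)$ on $[c,c\tau]$. For $u=\Sigma_q^{-1}Mv$ we have $Gu=B_a^{-1}Mv$. Thus $u-r(G)u\in H_{D,L}$, and $\|r(G)u\|\le\varepsilon\|u\|$.

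Let $U=\operatorname{col}(\Sigma_q^{-1}M)$. Since $M^\top h=M^\top\Pi_Uh$, the minimizers defining $V_{\mathbb R^d}(q)$ lie in $U$. Lemma A.1 gives
$$V_{H_{D,L}}(q)\le\coth^2(D\theta_\tau)\,V_{\mathbb R^d}(q),$$
and (2) gives the first inequality. The second follows from $\coth^2x\le1+x^{-2}$ and $\theta_\tau\ge2/\sqrt\tau$. ∎

### A.3. From quadratic forms to label shift

The trace argument below is standard in the theory of widths (Pinkus, 1985).

**Lemma A.2.** *Let $F,Y$ be Euclidean spaces, with linear maps $\phi:F\to\mathbb R$ and $T:F\to Y$. Let $G_1,\dots,G_K$ be positive semidefinite quadratic forms on $F$ whose sum is positive definite.*

*Let $\omega$ be uniform on a finite set. To each $\omega$ assign weights $w^\omega\in[1,\kappa]^K$ and a unit vector $u_\omega\in Y$, with $\mathbb E\,u_\omega u_\omega^\top=I/\dim Y$. Put $\mathcal E_\omega=\sum_jw_j^\omega G_j$. Suppose there are $c_0>0$ and $c_1,c_2\ge0$ such that, for every $\omega$:*

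1. *some $f$ has $\phi(f)=1$ and $\mathcal E_\omega(f)\le c_0$;*
2. *every $f$ satisfies $\mathcal E_\omega(f)\ge c_0\big(c_1\phi(f)^2+c_2\|Tf-\phi(f)u_\omega\|^2\big)$.*

*Then*
$$\Lambda(K,\kappa,m)\ge c_1+c_2\Big(1-\frac m{(K-1)\dim Y}\Big).$$

*Proof.* Take $\mathbb R^d=F^{K-1}$ and uniform $p$. For $h=(h_1,\dots,h_{K-1})$ and $\epsilon>0$, define
$$h^\top\Sigma_jh=\sum_rG_j(h_r),\qquad M^\top h=\epsilon\,(\phi(h_r))_{r\le K-1}.$$
Let $P_j=\mathcal N(MC^\top e_j,\Sigma_j)$. This model has the prescribed matrix $M$ and satisfies Assumption 2.1. Also $M^\top S_W^{-1}M$ is a multiple of the identity, so the whitened means form a regular simplex.

Let $q^\omega=w^\omega/\|w^\omega\|_1\in\mathcal Q_\kappa$ and $s_\omega=c_0/(\epsilon^2\|w^\omega\|_1)$. Condition 1 gives $V_{\mathbb R^d}(q^\omega)\le(K-1)s_\omega$.

Fix $H$ with $\dim H\le m$. Apply $T$ blockwise, and let $\Pi$ project $Y^{K-1}$ on $TH$. If $h\in H$ has $(\phi(h_i))_i=e_r$, summing condition 2 over blocks gives
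$$\sum_i\mathcal E_\omega(h_i)\ge c_0\big(c_1+c_2\|Th-e_r\otimes u_\omega\|^2\big)\ge c_0\big(c_1+c_2-c_2\|\Pi(e_r\otimes u_\omega)\|^2\big).$$
Rescaling by $1/\epsilon$ and summing over $r$ yields
$$\frac{V_H(q^\omega)}{V_{\mathbb R^d}(q^\omega)}\ge c_1+c_2-\frac{c_2}{K-1}\sum_r\|\Pi(e_r\otimes u_\omega)\|^2.$$
The last sum has expectation $\operatorname{tr}\Pi/\dim Y\le m/\dim Y$. So for some $\omega$ this ratio is at least the claimed bound.

Finally, $\mathcal R_H/\mathcal R_{\mathbb R^d}\ge V_H/(1+V_{\mathbb R^d})$. As $\epsilon\to0$, each of the finitely many values $V_{\mathbb R^d}(q^\omega)$ tends to infinity, and these do not depend on $H$. ∎

### A.4. Proof of Theorem 4.2

We start from a chain quadratic, as in lower bounds for first-order optimization (Nemirovski & Yudin, 1983). We lift it to subsets so that each step records one target weight. The lifting is modeled on history states in quantum computation (Kitaev et al., 2002).

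Write $\theta=\theta_\kappa$ and $c_0=2\sqrt\kappa\tanh(D\theta)$.

**Lemma A.3.** *For $g\in\mathbb R^{\{0,\dots,D\}}$, let $\Phi(g)=\sum_{k=1}^D[\kappa(g_k-g_{k-1})^2+(g_k+g_{k-1})^2]$. Then*
$$\Phi(g)\ge c_0\left(g_0^2+\frac{(g_D\cosh D\theta-g_0)^2}{\sinh^2D\theta}\right).$$
*Moreover, $\Phi(g^*)=c_0$ for $g_k^*=\cosh((D-k)\theta)/\cosh D\theta$.*

*Proof.* We have $\Phi=(\kappa-1)\sum_k[(g_k^2+g_{k-1}^2)\cosh\theta-2g_kg_{k-1}]$. With the endpoints fixed, the minimizer solves $g_{k-1}+g_{k+1}=2g_k\cosh\theta$. Hence
$$g_k=\frac{g_0\sinh((D-k)\theta)+g_D\sinh(k\theta)}{\sinh D\theta}.$$
At this minimizer only the boundary terms remain:
$$\Phi=(\kappa-1)\big[g_0(g_0\cosh\theta-g_1)+g_D(g_D\cosh\theta-g_{D-1})\big]=\frac{2\sqrt\kappa}{\sinh D\theta}\big[(g_0^2+g_D^2)\cosh D\theta-2g_0g_D\big].$$
Completing the square in $g_D$ gives the inequality. The sequence $g^*$ solves the recurrence, has $g_0^*=1$, and makes the square vanish. ∎

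*The forms.* Let $N=\lfloor K/2\rfloor$, and index $2N$ classes by $(i,a)\in[N]\times\{\pm1\}$. If $K$ is odd, the remaining class has form zero and weight one.

Let $F$ be the space of real functions on subsets of $[N]$ of size at most $D$. Draw a uniform sequence $i_1,\dots,i_D$ of distinct elements of $[N]$, and put $S_k=\{i_1,\dots,i_k\}$. Define
$$G_{i,a}(f)=\mathbb E\sum_{k=1}^D1\{i_k=i\}\big(f(S_k)-af(S_{k-1})\big)^2.$$
The sum of these forms is $2\,\mathbb E\sum_k[f(S_k)^2+f(S_{k-1})^2]$, which is positive definite.

*The targets.* For $\sigma\in\{\pm1\}^N$, give weight $\kappa$ to class $(i,\sigma_i)$ and weight one to class $(i,-\sigma_i)$. Write $\chi_\sigma(S)=\prod_{i\in S}\sigma_i$. With $g_k=\chi_\sigma(S_k)f(S_k)$, we have
$$\big(f(S_k)\mp\sigma_{i_k}f(S_{k-1})\big)^2=(g_k\mp g_{k-1})^2,\qquad\text{so}\qquad\mathcal E_\sigma(f)=\mathbb E\,\Phi(g).$$

*The reduction.* Let $Y$ be the space of functions on $D$-subsets, with the inner product of the uniform distribution. Set
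$$\phi(f)=f(\emptyset),\qquad Tf=\cosh(D\theta)\,f|_{|S|=D},\qquad u_\sigma=\chi_\sigma|_{|S|=D}.$$
Distinct characters are uncorrelated under uniform $\sigma$, so $\mathbb E\,u_\sigma u_\sigma^\top=I/\binom ND$.

The function $f(S)=\chi_\sigma(S)g^*_{|S|}$ verifies condition 1 of Lemma A.2. Averaging Lemma A.3 over the random sequence verifies condition 2, with $c_1=1$ and $c_2=\sinh^{-2}(D\theta)$. ∎

### A.5. Proof of Theorem 4.3

Put $\tau=\kappa^{1/L}$. Since $\Lambda\ge1$, we may assume $\tau\ge8$.

*The forms.* Let $\mathcal X$ be a largest level set of $x\mapsto\sum_jx_j$ in $\{0,\dots,L\}^K$. Then
$$(K-1)|\mathcal X|\ge(K-1)\frac{(L+1)^K}{KL+1}\ge\frac12(L+1)^{K-1}.\tag{4}$$
For finitely supported functions on $\mathbb Z^K$, define
$$\langle f,f'\rangle_*=\sum_{x,x'}\frac{f(x)f'(x')}{1+\|x-x'\|_1}.$$
This form is positive semidefinite, because its kernel is the mixture $\int_0^\infty e^{-s}e^{-s\|x-x'\|_1}ds$ of Laplace kernels. Every point mass $\delta_x$ has $\|\delta_x\|_*=1$.

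Take $F=Y=\mathbb R^{\mathcal X}$, $T=I$ and $\phi(f)=\sum_xf(x)$. Write $f_{j,a}(x)=f(x)1\{x_j=a\}$, and set
$$G_j(f)=\sum_{a=0}^L\tau^{-a}\big(\|f_{j,a}\|_2^2+\|f_{j,a}\|_*^2\big).$$
Each $G_j$ is positive definite.

*The targets.* For $y$ uniform on $\mathcal X$, let $w_j^y=\tau^{y_j}$ and $u_y=\delta_y$. Then $\mathbb E\,u_yu_y^\top=I/|\mathcal X|$ and $\mathcal E_y(\delta_y)=2K$. So condition 1 of Lemma A.2 holds with $c_0=2K$.

*Controlling $f$ away from $y$.* Split $\mathcal E_y(f)=E_2+E_*$ according to the two norms. Every $x\in\mathcal X\setminus\{y\}$ has $x_j<y_j$ for some $j$. Hence
$$\sum_{x\ne y}f(x)^2\le E_2/\tau.\tag{5}$$

We also need to control $\sum_{x\ne y}f(x)$. Applying Cauchy–Schwarz to (5) would lose the exponential factor $|\mathcal X|$, and the second norm avoids this. Since $x$ and $y$ have equal coordinate sums,
$$2\sum_j(y_j-x_j)_+=\|x-y\|_1.$$
Moreover, if $x_j<y_j$, then $\|x-y\|_1=1+\|x-(y-e_j)\|_1$. Together these give the identity
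$$\sum_{x\ne y}f(x)=2\sum_{j=1}^K\sum_{t=1}^{y_j}t\,\langle f_{j,y_j-t},\,\delta_{y-e_j}\rangle_*.$$
Each inner product has absolute value at most $\|f_{j,y_j-t}\|_*$. For $\tau\ge8$ we have $\sum_{t\ge1}t^2\tau^{-t}\le2/\tau$. Cauchy–Schwarz now gives
$$\big(\phi(f)-f(y)\big)^2\le4\Big(K\sum_{t\ge1}t^2\tau^{-t}\Big)\sum_{j,t}\tau^t\|f_{j,y_j-t}\|_*^2\le\frac{8K}\tau E_*.\tag{6}$$

Adding (5) and (6) yields $\|f-\phi(f)\delta_y\|_2^2\le8K\mathcal E_y(f)/\tau$. This is condition 2 with $c_1=0$ and $c_2=\tau/(16K^2)$. Lemma A.2 and (4) finish the proof. ∎

### A.6. Proofs of the corollaries

*Corollary 4.4(a).* Use $H_{D,1}$ for the upper bound. In Theorem 4.2, the denominator $(K-1)\binom{\lfloor K/2\rfloor}D$ has order $K^{D+1}$, and $1+\sinh^{-2}=\coth^2$.

*Corollary 4.4(b).* Let $L=\lfloor\rho\rfloor$ and $D=\lceil\epsilon K\rceil$, where $\epsilon>0$ satisfies $(e(1+1/\epsilon))^\epsilon<\rho/L$. By (3), $\dim H_{D,L}\le\lfloor\rho^K\rfloor$ for large $K$, so Theorem 4.1 gives the upper bound. The lower bound follows from Theorem 4.3, $\rho<L+1$ and $\Lambda\ge1$.

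*Corollary 4.5 for $\beta<2$.* Put
$$D_0=\frac{\operatorname{artanh}(R^{-1/2})}{\theta_\kappa}\sim\frac12\operatorname{artanh}(R^{-1/2})K^{\beta/2}.$$
Theorem 4.1 with $L=1$ and $D=\lceil D_0\rceil$ gives $\log m^*\le(1+o(1))D_0\log(K/D_0)$.

Conversely, fix $\epsilon\in(0,1)$ and let $D=\lfloor(1-\epsilon)D_0\rfloor$. Then $\coth^2(D\theta_\kappa)$ has a limit larger than $R$. Theorem 4.2 forces $m^*\ge c\binom{\lfloor K/2\rfloor}D$ for large $K$, with $c=c(R,\epsilon)>0$. Take logarithms, use $\log(K/D_0)\sim(1-\beta/2)\log K$, and let $\epsilon\to0$.

*Corollary 4.5 for $\beta>2$.* Let $L=\lceil\beta/2\rceil$, so that $\beta/L<2<\beta/(L-1)$. Theorem 4.1 gives loss at most $R$ with $D=O(K^{\beta/(2L)})=o(K)$. Thus $m^*\le L^Ke^{o(K)}$. Theorem 4.3, applied with $L-1$, gives $m^*>L^{K-1}/4$ for large $K$. ∎

### A.7. Upper bounds in Theorem 4.6

Let $\nu=Q_p$, and let $\eta_j=p_j\,dP_j/d\nu$ be the source posterior probabilities. Rescale the weights so that $w\in[1,\kappa]^K$. The norm of $L^2(Q_q)$ is then proportional to $\|h\|_w=(\int h^2\,(w\cdot\eta)\,d\nu)^{1/2}$. Set
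$$U_w=\operatorname{span}\{dP_j/dQ_q\}=\Big\{\frac{v\cdot\eta}{w\cdot\eta}:v\in\mathbb R^K\Big\}.$$

Projection on $U_w$ preserves constants and all class means. So for $H=L^2$, the minimizers $h_j^*$ in (1) lie in $U_w$. Applying Lemma A.1 to $h_j^*-q_j$ gives the following criterion: if every $u\in U_w$ is within $\varepsilon\|u\|_w$ of $H$, then the loss at $q$ is at most $1/(1-\varepsilon^2)$.

For part (b), let $H$ be spanned by the monomials of degree $D$ in $\eta$, of which there are at most $K^D$. Since $\sum_j\eta_j=1$, this space contains all lower degrees too. With $r$ from Section A.2 for $c=1$ and $\tau=\kappa$, we have $u-r(w\cdot\eta)u\in H$. The loss is therefore at most $\coth^2(D\theta_\kappa)$.

For part (a), we adapt the universe-reduction idea from the set-disjointness protocol of Babai et al. (1986); see also Diakonikolas et al. (2025). Put
$$\varepsilon=\sqrt{1-1/R},\quad\delta=\frac{\varepsilon^2}{4K\kappa},\quad t=\lceil\sqrt K\rceil,\quad J=\lceil\log_2\kappa\rceil,\quad \ell=J+\lceil\log_2K\rceil.$$

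*Negligible sets.* Let $\psi_1,\dots,\psi_K$ be an orthonormal basis of $\operatorname{span}(\eta_j)$ in $L^2(\nu)$, and let $d\bar\nu=K^{-1}\sum_i\psi_i^2\,d\nu$. Cauchy–Schwarz and $1\le w\cdot\eta\le\kappa$ give, for every event $A$ and every $u\in U_w$,
$$\|u1_A\|_w^2\le K\kappa\,\bar\nu(A)\,\|u\|_w^2.\tag{7}$$

*Groups.* Let $\mathcal B=\{1,2,4,\dots,2^J\}^K$, and round $w$ up to $\bar w\in\mathcal B$. Given $b\in\mathcal B$ with $b\ge\bar w$ and a probability vector $y$, group the indices with $b_jy_j>1/K$ by the label $\lceil\log_2(Kb_jy_j)\rceil\in[\ell]$. We use three terms:

- a group is *large* if it has at least $t$ members;
- an index is *tight* if $b_j=\bar w_j$;
- $y$ is *bad* for $(b,\bar w)$ if some large group $I$ has fewer than $|I|/t$ tight members.

There are at most $(J+1)^{2K}$ pairs $(b,\bar w)$. Draw $\lceil(2K\log(J+1)+1)/\delta\rceil$ independent copies of $\eta$ under $\bar\nu$. By a union bound, some outcome $\mathcal N$ contains a bad vector for every pair with $\bar\nu(\eta\text{ is bad})>\delta$. Fix such an $\mathcal N$.

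*Few upper envelopes suffice.* Given $w$, start from $b=2^J\mathbf 1$. While $\mathcal N$ contains a bad $y$, choose a group $I$ that witnesses this, and halve $b_j$ for its non-tight members. This preserves $b\ge\bar w$.

A round halves at least $|I|/2$ coordinates, and there are at most $KJ$ halvings in total. The sizes of the chosen groups thus sum to at most $2KJ$. So there are at most $2KJ/t$ rounds, and the chosen groups contain at most $2KJ/t$ tight members in total.

The run can be reconstructed from each round's vector $y$, group label and tight members. As $w$ varies, the final $b$ therefore takes at most
$$(\ell|\mathcal N|+K+1)^{4KJ/t}\tag{8}$$
values. For the final $b$, the bad set has $\bar\nu$-measure at most $\delta$.

*Approximating the denominator.* Let $S(b,y)$ be the union of the groups that are not large. It has at most $\ell t$ elements. Define $b_j'=\bar w_j$ on $S(b,y)$ and $b_j'=b_j$ elsewhere. Then $w\cdot y\le b'\cdot y$ always.

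Suppose $y$ is not bad. Values $b_jy_j$ within a group differ by a factor of at most two, so each large group satisfies $\sum_Ib_jy_j\le2t\sum_I\bar w_jy_j$. Ungrouped indices contribute at most $1\le w\cdot y$. Hence
$$b'\cdot y\le w\cdot y+2t\,\bar w\cdot y\le5t\,w\cdot y.$$

Now take $y=\eta$ pointwise, and put $x=(w\cdot\eta)/(b'\cdot\eta)\in(0,1]$ and $k=\lceil5t\log(2/\varepsilon)\rceil$. For $u=(v\cdot\eta)/(w\cdot\eta)$, set
$$h=u\big(1-(1-x)^k\big)=\frac{v\cdot\eta}{b'\cdot\eta}\sum_{i=0}^{k-1}(1-x)^i.$$
Then $|u-h|\le|u|$ everywhere, and $|u-h|\le\varepsilon|u|/2$ off the bad set. By (7), $\|u-h\|_w\le\varepsilon\|u\|_w$.

*Counting.* Every such $h$ lies in the span of the bounded functions
$$1\{S(b,\eta)=S\}\,\frac{\eta^\alpha}{(b'\cdot\eta)^k},\qquad|\alpha|=k.$$
The choices of $b$ are counted by (8). There are at most $(K(J+1)+1)^{\ell t}$ choices of $(S,\bar w|_S)$, and at most $K^k$ monomials. The logarithm of the product is $O_R(\sqrt K\log^2(K\kappa))$. ∎

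### A.8. Lower bounds in Theorem 4.6

Let $N=\lfloor K/4\rfloor$ and $1\le s\le N$. For $B\sim\operatorname{Bin}(s,1/2)$, put
$$g=1+(\kappa-1)B/s,\qquad\alpha=\mathbb E[1/g]\ge2^{-s},\qquad\gamma=\mathbb E[(-1)^B/g]/\alpha.$$
We prove that
$$\Lambda^{\rm all}(K,\kappa,m)\ge\left(\sqrt{1-\gamma^2}+\sqrt{\frac{2^sm}{N\binom Ns}}\right)^{-2}.\tag{9}$$

*The model.* The sample space consists of isolated atoms and a core. The core is the set of triples $(S,\xi,\zeta)$ with $S\subseteq[N]$, $|S|=s$, $\xi\in\{\pm1\}^S$ and $\zeta\in\{\pm1\}^N$. Densities and unsubscripted expectations refer to the uniform law on the core. For $\epsilon\in(0,1)$, there are three kinds of class.

- *Background* class $(i,a)\in[N]\times\{\pm1\}$ puts half its mass on its own atom. The other half has conditional density $(2N/s)1\{i\in S,\ \xi_i=a\}$ on the core.
- *Probe* classes $(r,+)$ and $(r,-)$, for $r\in[N]$, put half their mass on an atom shared by that pair. The other half has conditional density $1\pm\epsilon\zeta_r$ on the core.
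- Any remaining class is a point mass at its own atom.

Take $p$ proportional to $\epsilon$ on probes and to one elsewhere. For $\sigma\in\{\pm1\}^N$, give relative weight $\kappa$ to the background classes $(i,-\sigma_i)$ and weight one to all others.

With $B=|\{i\in S:\xi_i\ne\sigma_i\}|$, the target density on the core is $c_\epsilon(g+\epsilon)$. The constant $c_\epsilon$ does not depend on $\sigma$ and has a positive limit as $\epsilon\to0$.

*The benchmark.* Multiples of atom indicators are unbiased for the non-probe proportions. For probe $(r,\pm)$, use the indicator of its atom plus the core function $\pm\zeta_r/(\epsilon\alpha g)$. These unbiased functions show that the class laws are linearly independent and that, as $\epsilon\to0$,
$$\mathcal R_{L^2}(q)\le(1+o(1))\frac{2Nc_\epsilon}{\epsilon^2\alpha}.\tag{10}$$

*An arbitrary summary space.* Suppose $h\in\mathbb R+H$ is unbiased for probe $(r,\pm)$. On the core, put $f=\pm\epsilon(h-\mathbb E_\zeta h)$. Subtracting the two probe means gives $\mathbb E[f\zeta_r]=1$. Under the target, $\zeta$ is uniform given $(S,\xi)$, so
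$$\operatorname{Var}_{Q_q}(h)\ge c_\epsilon\epsilon^{-2}\,\mathbb E[gf^2].$$

All these functions $f$ lie in one space of dimension at most $m$. Let $\Pi$ be the orthogonal projection on it. Write $\chi=(-1)^B=\prod_{i\in S}\sigma_i\xi_i$ and $\delta_{r,\sigma}=\|\Pi(\zeta_r\chi)\|^2$.

The functions $\zeta_r1\{S=S_0\}\prod_{i\in S_0}\xi_i$, indexed by $(r,S_0)$, are orthogonal with squared norm $1/\binom Ns$. The coefficients of $\zeta_r\chi$ in this family are distinct characters of $\sigma$. So the average of $\delta_{r,\sigma}$ over $(r,\sigma)$ is at most $m/(N\binom Ns)$.

We have $\mathbb E[(1-\gamma\chi)^2/g]=\alpha(1-\gamma^2)$, $g\ge1$ and $|\gamma|\le1$. Cauchy–Schwarz gives
$$1=\mathbb E[f\zeta_r(1-\gamma\chi)]+\gamma\,\mathbb E[f\zeta_r\chi]\le\sqrt{\mathbb E[gf^2]}\Big(\sqrt{\alpha(1-\gamma^2)}+\sqrt{\delta_{r,\sigma}}\Big).$$
Thus $\alpha\,\mathbb E[gf^2]\ge(\sqrt{1-\gamma^2}+\sqrt{2^s\delta_{r,\sigma}})^{-2}$. The right side is convex and decreasing in $\delta_{r,\sigma}$. Average over $(r,\sigma)$, apply Jensen's inequality and (10), and let $\epsilon\to0$. This proves (9).

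*Part (b).* Direct calculation gives
$$\gamma=\frac{\kappa-1}{\kappa+1}\quad(s=1),\qquad\gamma=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}\quad(s=2).$$
In both cases $\gamma=1/\cosh(s\theta_\kappa)$. Taking $s=D$ in (9) matches the upper bound of Section A.7.

*Part (c).* For $B\ge1$ we have $1/g\le s/(\kappa B)\le2s/(\kappa(B+1))$. Also $\mathbb E[1/(B+1)]\le2/(s+1)$. Hence
$$1-\gamma^2\le2(1-\gamma)=\frac4\alpha\,\mathbb E\Big[\frac{1\{B\text{ odd}\}}g\Big]\le\frac{2^{s+4}}\kappa.$$
For $\kappa=K^\beta$ and large $K$, choose $s=\lfloor\log_2(\kappa/(64R))\rfloor$, so that $1-\gamma^2\le1/(4R)$. By (9), loss at most $R$ requires
$$m\ge\frac{N\binom Ns}{4R\,2^s}=K^{(\beta-o(1))\log_2K}.\qquad∎$$
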